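# On Early Stopping in Gradient Descent with Ritz Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares gradient descent in a reproducing kernel Hilbert space, assuming a bounded kernel, bounded outputs and a source condition of order $r>0$. The iteration has no momentum and runs in exact arithmetic, but its step sizes are computed from inner products of past gradients. We show that, for large samples and with high probability, at most $2n$ steps are as accurate in $L^2$ as the best function in the span of the first $n$ gradients, up to a factor $1+o(1)$ and an additive term of the order of the usual learning rate. The competing function may be chosen with knowledge of the regression function. For step sizes of this kind, $2n$ cannot be replaced by $2n-1$. With early stopping, the iteration attains the rate $m^{-r/(2r+1)}$ from $m$ examples in $O(m^{1/(6r+3)})$ steps, the cube root of the usual stopping time. If the effective dimension has exponent $s\in(0,1]$ and $2r+s>1$, it attains $m^{-r/(2r+s)}$ in $O(m^{s/((2s+1)(2r+s))})$ steps. In the worst case, these counts have optimal order among all methods that move in the span of their gradients.

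## 1. Introduction

When gradient descent is regularized by early stopping, one number controls both the accuracy of the estimator and the cost of computing it. An early stopping theorem can therefore be improved in two respects, its rate and its stopping time. The rates are by now well understood. This paper determines how early the iteration can be stopped when its step sizes are chosen well.

Our starting point is the Main Theorem of [Yao, Rosasco, and Caponnetto 2007]. For a regression function of regularity $r$, it gives the $L^2$ rate $m^{-r/(2r+2)}$ after $m^{1/(2r+2)}$ steps of constant size. For $r>1/2$ it also gives the rate $m^{-(r-1/2)/(2r+4)}$ in the kernel norm. Later work raised the exponents to $r/(2r+s)$ and $(r-1/2)/(2r+s)$ when $2r+s>1$ [Bauer, Pereverzev, and Rosasco 2007; Blanchard and Mücke 2018; Lin, Rudi, Rosasco, and Cevher 2020]. Here $s$ is the exponent of the effective dimension, and $s=1$ is always admissible. Matching minimax lower bounds for $r\ge1/2$ and polynomial eigenvalue decay are studied in [Caponnetto and De Vito 2007; Blanchard and Mücke 2018]. Adding momentum reduces the stopping time to its square root, as long as $r$ stays below the qualification of the method [Pagliana and Rosasco 2019].

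With no assumption on the eigenvalues, the orders compare as follows.

| | $L^2$ rate | number of steps |
|---|---|---|
| Yao, Rosasco, and Caponnetto | $m^{-r/(2r+2)}$ | $m^{1/(2r+2)}$ |
| Lin, Rudi, Rosasco, and Cevher | $m^{-r/(2r+1)}$ | $m^{1/(2r+1)}$ |
| Pagliana and Rosasco (with momentum) | $m^{-r/(2r+1)}$ | $m^{1/(4r+2)}$ |
| this paper (no momentum, all $r>0$) | $m^{-r/(2r+1)}$ | $m^{1/(6r+3)}$ |

The last count is optimal in the worst case among methods that move in the span of their gradients. Our main result also compares the iteration with these methods on the sample at hand. Whatever any of them achieves in $n$ steps, even with coefficients chosen by someone who knows the regression function, gradient descent achieves in $2n$ steps. The loss is a factor tending to one, plus the statistical error.

The step sizes are obtained by running the constant step iteration for a while and then using reciprocals of the Ritz values that its gradients reveal. This device is due to [Fletcher 2012]; see [Curtis and Guo 2018; Yang and Yuan 2026] for its convergence on strictly convex quadratics. It ties our iteration to the conjugate gradient method, for which the closest results are the following.

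- Learning rates for kernel conjugate gradients and partial least squares are proved in [Blanchard and Krämer 2016; Lin and Zhou 2018].
- Interpolation between consecutive conjugate gradient polynomials, which we use, comes from [Hucker and Reiß 2024]. The resulting path is compared with gradient flow and ridge regression in [Hucker, Reiß, and Stark 2025].
- For Gaussian process posteriors, [Stankewitz and Szabó 2024] use a number of iterations comparable, up to logarithms, to the effective dimension. In our notation this is $m^{s/(2r+s)}$.
- For deterministic problems, the speed-up of conjugate gradients under eigenvalue decay is classical [Engl, Hanke, and Neubauer 1996, Chapter 7]. Its exponent is shown to be tight in [Velikanov and Yarotsky 2022]. Our worst case count is the statistical counterpart of that exponent.

To our knowledge, three things are new: the comparison in the population norm with the best element of the Krylov space, the exact factor two, and the optimal stopping time for gradient descent under random design. The learning rates themselves are not new.

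Section 2 states the results and derives the Main Theorem from a probabilistic bound and a deterministic bound. Section 3 explains the link with conjugate gradients. Section 4 prepares the decompositions with which Section 5 proves the two bounds. Section 6 proves the lower bounds. The Appendix lists the concentration inequalities we use.

## 2. Main Results

### 2.1. Setting and Notation

Let $X\subseteq\mathbb R^d$ be closed, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a probability measure $\rho$ on $X\times\mathbb R$. Write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and put $K_x=K(x,\cdot)$.

**Boundedness Assumption.** $K(x,x)\le1$ for all $x$, and $|y|\le M$ almost surely for some $M>0$.

A kernel with $K(x,x)\le\kappa^2$ reduces to this case on dividing it by $\kappa^2$.

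Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. Its eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, completed by zeros if the rank is finite, and their sum is at most $1$. Define
$$
\mathcal N(\lambda)=\sum_k\frac{\sigma_k}{\sigma_k+\lambda}\le\frac1\lambda,\qquad k(\lambda)=\min\{k\ge1:\sigma_k\le k^2\lambda\}.
$$
The effective dimension $\mathcal N(\lambda)$ will govern the error, and $k(\lambda)$ will govern the stopping time. The source condition is
$$
f_\rho\in\Omega_{r,R}=\{L_K^rg:\|g\|_\rho\le R\}.
$$
For $r\ge1/2$ we identify $f_\rho$ with its representative of least norm in $\mathcal H_K$.

On $\mathcal H_K$ we use
$$
T=\mathbb E[K_x\otimes K_x],\qquad \hat T=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad b=\frac1m\sum_iy_iK_{x_i}.
$$
The nonzero eigenvalues of $T$ are those of $L_K$. The eigenvalues of $\hat T$ are denoted $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$, and their sum is also at most $1$. Write $\|f\|_m^2=\frac1m\sum_if(x_i)^2$. For $f\in\mathcal H_K$ we have $\|f\|_\rho^2=\langle Tf,f\rangle_K$ and $\|f\|_m^2=\langle\hat Tf,f\rangle_K$.

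The letter $C$ denotes constants that depend only on $r$ and may change from line to line.

### 2.2. Gradient Descent with Ritz Step Sizes

The iteration is
$$
f^z_{t+1}=f^z_t-\gamma_t\nabla_t,\qquad \nabla_t=\frac1m\sum_{i=1}^m\big(f_t^z(x_i)-y_i\big)K_{x_i}=\hat Tf_t^z-b,\qquad f^z_0=0. \tag{1}
$$
Let $\mathcal K_j(v)=\operatorname{span}\{v,\hat Tv,\dots,\hat T^{j-1}v\}$ and $\mathcal K_j=\mathcal K_j(b)$.

A *span method* is any method that starts at $0$ and chooses each iterate in the span of the empirical gradients at the earlier iterates. Examples are (1) with arbitrary steps, the heavy ball and Nesterov methods, and conjugate gradients. By induction, the $n$th iterate of a span method lies in $\mathcal K_n$. Its error is therefore at least
$$
\beta_n(z)=\min_{u\in\mathcal K_n}\|u-f_\rho\|_\rho .
$$

We choose the steps of (1) in *cycles*. A cycle has a *level* $\lambda\in(0,1]$ and a *budget* $n\in\{1,2,\dots,\infty\}$. Let $-v$ be the gradient at its start. If $v=0$, the cycle is empty. Otherwise it has two phases.

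*Probing.* Take steps of size $1$. After $j$ such steps, let $\theta_{j,1}\ge\dots\ge\theta_{j,j}>0$ be the Ritz values, that is, the eigenvalues of the compression of $\hat T$ to $\mathcal K_j(v)$. Put $p_0=1$, $\tau_0=0$ and
$$
p_j(\sigma)=\prod_{i=1}^j\Big(1-\frac{\sigma}{\theta_{j,i}}\Big),\qquad \tau_j=-p_j'(0)=\sum_{i=1}^j\frac1{\theta_{j,i}}.
$$
Probing stops at the first $j\ge1$ for which one of the following holds:

- (S1) $\tau_j\ge1/\lambda$;
- (S2) $\theta_{j,\lceil j/2\rceil}\le j^2\lambda$;
- (S3) $\mathcal K_{j+1}(v)=\mathcal K_j(v)$;
- (S4) $j=n$.

*Sweep.* If (S1) fails, let $p=p_j$. If it holds, let $p=(1-\alpha)p_{j-1}+\alpha p_j$, with $\alpha\in(0,1]$ chosen so that $-p'(0)=1/\lambda$. The polynomial $p$ has $j$ positive roots (Lemma 3.2). Their reciprocals, in any order, are the next $j$ step sizes.

A cycle is *complete* if it is empty or if one of (S1)–(S3) holds when probing stops. The *chained iteration* runs cycles of levels $1,2^{-1},2^{-2},\dots$ in succession, each with infinite budget. It has no tuning parameter.

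During probing, $\hat T\nabla_t=\nabla_t-\nabla_{t+1}$. Hence the Ritz values and the four tests are determined by inner products of gradients already computed. In particular,
$$
\gamma_t\ \text{ is a measurable function of }\ \big(\langle\nabla_i,\nabla_l\rangle_K\big)_{0\le i,l\le t}, \tag{2}
$$
and each step uses one gradient.

### 2.3. Early Stopping and Probabilistic Bounds

**Main Theorem.** *Suppose $f_\rho\in\Omega_{r,R}$ for some $r>0$. Let $\lambda\in(0,1]$ and $\delta\in(0,1)$ satisfy*
$$
\eta:=2\sqrt{\frac{\log(64/(\lambda\delta))}{m\lambda}}\le\frac1{40}, \tag{3}
$$
*and put*
$$
\varepsilon=R\lambda^r+M\sqrt{\frac{\mathcal N(\lambda)}m}+(M+R)\sqrt{\frac{\log(2/\delta)}m}.
$$
*With probability at least $1-\delta$, all of the following hold.*

*1) For every finite $n$, the cycle of level $\lambda$ and budget $n$ started at $0$ ends at a time $t^*\le2n$, and*
$$
\|f^z_{t^*}-f_\rho\|_\rho\le(1+21\eta)\,\beta_n(z)+C\varepsilon .
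$$

*2) With infinite budget, this cycle ends at a time $t^*\le4k(\lambda)$, and*
$$
\|f^z_{t^*}-f_\rho\|_\rho\le C\varepsilon .
$$
*If $r\ge1/2$, then also $\|f^z_{t^*}-f_\rho\|_K\le C\varepsilon/\sqrt\lambda$.*

*3) If $\lambda=2^{-I}$ for an integer $I\ge0$, the error bounds of part 2 hold for the chained iteration stopped after its cycle of level $\lambda$. This happens at a time $t^*\le4\sum_{i=0}^Ik(2^{-i})$.*

The proof is at the end of this section. The first part of the next corollary uses only the hypotheses of [Yao, Rosasco, and Caponnetto 2007]. It keeps their dependence on $\delta$ and improves the order of both rates and both stopping times.

**Corollary 2.1.** *Suppose $f_\rho\in\Omega_{r,R}$ for some $r>0$.*

*1) Let $m\ge1$ and $\delta\in(0,1)$ be arbitrary. Run one cycle from $0$ with level $m^{-1/(2r+1)}$ and infinite budget. Then $t^*\le4\lceil m^{1/(6r+3)}\rceil$ for every sample. With probability at least $1-\delta$,*
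$$
\|f^z_{t^*}-f_\rho\|_\rho\le C(M+R)\log^{1/2}\tfrac2\delta\; m^{-\frac r{2r+1}},
$$
*and, if $r\ge1/2$,*
$$
\|f^z_{t^*}-f_\rho\|_K\le C(M+R)\log^{1/2}\tfrac2\delta\; m^{-\frac{r-1/2}{2r+1}}.
$$

*2) Suppose also that $\mathcal N(u)\le Qu^{-s}$ for all $u>0$, where $Q\ge1$, $s\in(0,1]$ and $2r+s>1$. Let $\lambda$ be the largest power of $1/2$ not exceeding $m^{-1/(2r+s)}$, and let $m$ be large enough for (3). Then, with probability at least $1-\delta$, the procedures in parts 2 and 3 of the Main Theorem satisfy*
$$
t^*\le C'm^{\frac{s}{(2s+1)(2r+s)}},\qquad \|f^z_{t^*}-f_\rho\|_\rho\le C'\log^{1/2}\tfrac2\delta\;m^{-\frac r{2r+s}}.
$$
*If $r\ge1/2$, the error bound also holds in $\|\cdot\|_K$ with exponent $-\frac{r-1/2}{2r+s}$. The constant $C'$ depends only on $r,s,Q,M,R$.*

Neither the factor two nor the exponent of the stopping time can be improved. The following two theorems are proved in Section 6.

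**Theorem 2.2.** *Fix $n\ge1$ and $r,R,M>0$, and let $K$ be the linear kernel on the unit ball of $\mathbb R^n$. There are $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and every rule (2) with real step sizes, there is a measure $\rho$ with $|y|\le M$ and $f_\rho\in\Omega_{r,R}$ such that, with probability at least $1/2$,*
$$
\beta_n(z)=0\qquad\text{and}\qquad\min_{t\le2n-1}\|f_t^z-f_\rho\|_\rho\ge c .
$$

**Theorem 2.3.** *Let $n\ge1$, $r,R,M>0$ and $s\in(0,1]$. There is a pair $(K,\rho)$ satisfying the Boundedness Assumption, $f_\rho\in\Omega_{r,R}$ and $\mathcal N(u)\le u^{-s}$ for all $u>0$, such that for every $m$, almost surely,*
$$
\beta_n(z)\ge\tfrac25\min(M,R)\,(2n)^{-r(2+1/s)} .
$$
*If $r\ge1/2$, the same bound holds for $\min_{u\in\mathcal K_n}\|u-f_\rho\|_K$ with $r-1/2$ in place of $r$ in the exponent.*

So a span method that guarantees an error $O(m^{-r/(2r+s)})$ on this class within $n$ steps needs $n$ of order at least $m^{s/((2s+1)(2r+s))}$.

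*Remark 2.4.* The Main Theorem applies to any spectrum. For example, if $\sigma_k=O(e^{-ck^{1/d}})$, part 2 stops after $O(\log^dm)$ steps.

*Remark 2.5.* The results have the following limits.

- The choice of $\lambda$ uses $r$, as does the stopping rule of [Yao, Rosasco, and Caponnetto 2007]. In Corollary 2.1(2) it also uses $s$. In the chained iteration only the stopping time depends on them.
- We do not claim the rate $m^{-r/(2r+s)}$ when $2r+s\le1$.
- Iterates are controlled at the ends of cycles and in exact arithmetic. Long steps amplify rounding errors, and we make no claim about floating point computation.
- Theorem 2.3 does not cover preconditioned methods such as that of [Rudi, Carratino, and Rosasco 2017], which are not span methods.

Since the step sizes depend on the sample, we do not compare (1) with a population iteration. We compare it with one fixed function $h\in\mathcal H_K$. Put $q=\lceil r\rceil$, $W=\lambda(\hat T+\lambda)^{-1}$ and
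$$
\xi=b-\hat Th,\qquad \Delta(h)=\|(\hat T+\lambda)^{-1/2}\xi\|_K+\sqrt\lambda\,\|W^qh\|_K .
$$
The next two theorems are proved in Section 5.

**Theorem 2.6 (Sample Error).** *Under the hypotheses of the Main Theorem there is $h\in\mathcal H_K$ with $\|h-f_\rho\|_\rho\le R\lambda^r$, equal to $f_\rho$ if $r\ge1/2$, such that with probability at least $1-\delta$ we have $\Delta(h)\le C\varepsilon$ and*
$$
\big|\,\|f\|_m^2-\|f\|_\rho^2\,\big|\le\eta\big(\|f\|_\rho^2+\lambda\|f\|_K^2\big)\qquad\text{for all }f\in\mathcal H_K. \tag{4}
$$

**Theorem 2.7 (Iteration Error).** *The following hold for every sample, every $h\in\mathcal H_K$ and every $\lambda\in(0,1]$.*

*1) If $\hat\sigma_k\le4k^2\lambda$, every cycle of level $\lambda$ has at most $4k$ steps.*

*2) Let $f$ be the output of a complete cycle of level $\lambda$ started at $0$, or the chained iterate after its cycle of level $\lambda$. Then*
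$$
\|f-h\|_m^2+\lambda\|f-h\|_K^2\le C\Delta(h)^2 .
$$

*3) Let $f$ be the output of an incomplete cycle of level $\lambda$ and budget $n$ started at $0$. If (4) holds with $\eta\le1/40$, then for all $u\in\mathcal K_n$,*
$$
\|f-h\|_\rho\le(1+21\eta)\|u-h\|_\rho+C\Delta(h).
$$

*Proof of the Main Theorem.* Work on the event of Theorem 2.6. Inequality (4) gives
$$
T+\lambda\preceq2(\hat T+\lambda),\qquad \hat\sigma_k\le(1+\eta)\sigma_k+\eta\lambda, \tag{5}
$$
the second by the min-max principle. For $\lambda'\ge\lambda$ and $k=k(\lambda')$ it follows that $\hat\sigma_k\le4k^2\lambda'$. Theorem 2.7(1) then gives the stopping times in parts 2 and 3. The bound $t^*\le2n$ holds by construction.

For complete cycles, Theorem 2.7(2) and (5) give
$$
\|f-h\|_\rho+\sqrt\lambda\|f-h\|_K\le C\varepsilon.
$$
Cycles with infinite budget are complete, so this proves parts 2 and 3. It also proves part 1 for a complete cycle. For an incomplete cycle, apply Theorem 2.7(3) to a minimizer $u$ in the definition of $\beta_n(z)$, and use $\|h-f_\rho\|_\rho\le\varepsilon$. ∎

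*Proof of Corollary 2.1.* 1) Let $\lambda=m^{-1/(2r+1)}$, $\ell=\log(2/\delta)$ and $f=f^z_{t^*}$. Since $\hat\sigma_k\le1/k$, Theorem 2.7(1) applies with $k=\lceil\lambda^{-1/3}\rceil$. Since $m\lambda=\lambda^{-2r}$, we have $\varepsilon\le C(M+R)\ell^{1/2}\lambda^r$. If (3) holds, the Main Theorem finishes the proof.

Suppose (3) fails, so that $\lambda^{-2r}<6400\log(64/(\lambda\delta))$. As $6400\log(1/\lambda)\le\frac12\lambda^{-2r}+C$, this implies
$$
\lambda^{-2r}\le C\ell,\qquad\text{and hence}\qquad\log m\le C\ell .
$$
We have $\Delta(0)\le M$ by (12) below. Theorem 2.7(2) with $h=0$ therefore gives $\|f\|_m^2+\lambda\|f\|_K^2\le CM^2$. For $r\ge1/2$ this yields
$$
\|f-f_\rho\|_K\le C(M+R)\lambda^{-1/2}\le C(M+R)\ell^{1/2}\lambda^{r-1/2}.
$$
Now put $\lambda'=6400\log(64m/\delta)/m\ge\lambda$. With probability at least $1-\delta$ we have $T\preceq2(\hat T+\lambda')$. This is trivial if $\lambda'>1$, and otherwise it follows from (5) because $\lambda'$ satisfies (3). On this event,
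$$
\|f\|_\rho^2\le CM^2\lambda'/\lambda\le CM^2\ell\lambda^{2r}.
$$
Finally, $\|f_\rho\|_\rho^2\le M^2\le CM^2\ell\lambda^{2r}$.

2) If $\sigma_k>0$, then $k/2\le\mathcal N(\sigma_k)\le Q\sigma_k^{-s}$. Hence $k(u)\le\lceil(2Qu^{-s})^{1/(2s+1)}\rceil$. Insert this in the Main Theorem and sum the geometric series in its part 3. The error bounds follow from $\varepsilon\le C'\ell^{1/2}\lambda^r$. ∎

## 3. Connection to Conjugate Gradients in Inverse Problems

The polynomial $p_j$ is the residual polynomial of the $j$th conjugate gradient step for the equation $\hat Tf=v$. A cycle thus learns this polynomial while probing and applies it during the sweep. This section records the properties we need.

Every gradient lies in $\operatorname{span}\{K_{x_i}\}$, which is the range of $\hat T$. For $v$ in this range, define the spectral measure $\mu_v$ by
$$
\int\varphi\,d\mu_v=\langle\varphi(\hat T)v,v\rangle_K.
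$$
It has finite support in $(0,1]$. The following facts are classical [Golub and Meurant 2010].

**Lemma 3.1.** *Suppose $\dim\mathcal K_j(v)=j$.*

*1) $\int p_jw\,d\mu_v=0$ for every polynomial $w$ of degree less than $j$.*

*2) The roots of $p_j$ are simple and positive, and those of $p_{j-1}$ strictly interlace them.*

*3) (Gauss quadrature.) There is a positive measure $\mu_{v,j}$ on the roots of $p_j$ that agrees with $\mu_v$ on polynomials of degree at most $2j-1$.*

The next argument goes back to [Nemirovskii 1986]; see also [Hanke 1995], and [Hucker and Reiß 2024] for interpolated polynomials.

**Lemma 3.2.** *The sweep polynomial $p$ of a nonempty cycle of level $\lambda$ has $j$ positive roots. Let $\theta$ be the smallest, and let $\tau=-p'(0)$. Then $\theta\ge1/\tau\ge\lambda$, we have $0\le p(\sigma)\le e^{-\tau\sigma}$ on $[0,\theta]$, and*
$$
\int_{\sigma>\theta}\frac{p(\sigma)^2}{\sigma-\theta}\,d\mu_v\le\frac1\theta\int_{\sigma\le\theta}e^{-\tau\sigma}\,d\mu_v . \tag{6}
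$$

*Proof.* In all cases $p=(1-\alpha)p_{j-1}+\alpha p_j$ with $\alpha\in(0,1]$, and $p(0)=1$. By interlacing, $p$ has sign $(-1)^i$ at the $i$th smallest root of $p_{j-1}$. It has sign $(-1)^j$ near $+\infty$. So it has $j$ positive roots. Their reciprocals sum to $\tau\le1/\lambda$, which gives the bounds on $\theta$ and on $p$.

Let $w=p/(1-\sigma/\theta)$. This polynomial has degree $j-1$, and its leading coefficient has the same sign as that of $p_{j-1}$. By Lemma 3.1(1), $\int p_jw\,d\mu_v=0$ and $\int p_{j-1}w\,d\mu_v\ge0$. Hence $\int pw\,d\mu_v\ge0$.

On $[0,\theta]$ we have $0\le w\le1$, so $pw\le e^{-\tau\sigma}$. For $\sigma>\theta$ we have $pw=-\theta p^2/(\sigma-\theta)$. This proves (6). ∎

*Remark 3.3.* The proofs of parts 1 and 2 of the Main Theorem remain valid if the probing steps are left out of the output. They therefore also apply to interpolated kernel conjugate gradients, with $n$ iterations in place of $2n$.

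## 4. Some Spectral Decompositions

Fix $\lambda\in(0,1]$ and $h\in\mathcal H_K$, and write $\Delta=\Delta(h)$. Let $P_a$ be the spectral projection of $\hat T$ for the interval $[0,a]$. The definition of $\Delta$ gives, for $a\ge\lambda$,
$$
\|P_a\xi\|_K\le\sqrt{2a}\,\Delta,\qquad \|P_ah\|_K\le(2a/\lambda)^q\,\Delta/\sqrt\lambda . \tag{7}
$$

### 4.1. Low and High Frequencies

Define the residual and regularization polynomials
$$
\pi_t(\sigma)=\prod_{i<t}(1-\gamma_i\sigma),\qquad g_t(\sigma)=\frac{1-\pi_t(\sigma)}\sigma.
$$
Induction on (1) gives $f_t^z=g_t(\hat T)b$ and $\nabla_t=-\pi_t(\hat T)b$.

**Proposition 4.1.** *Suppose $0<\gamma_i\le1/\lambda$ for $i<t$ and $\sum_{i<t}\gamma_i\le6/\lambda$. The steps may depend on the sample in any way. Then $e=f^z_t-h$ satisfies*

*1) $\lambda\|e\|_K^2\le\|e\|_m^2+C\Delta^2$;*

*2) $\displaystyle\|e\|_m\le C\Delta+\Big(\int_{\sigma>\lambda}\frac{\pi_t^2}{\sigma}\,d\mu_b\Big)^{1/2}$.*

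*Proof.* We have $e=g_t(\hat T)\xi-\pi_t(\hat T)h$. On $[0,\lambda]$ we have $0\le\pi_t\le1$ and $0\le g_t\le\sum_i\gamma_i\le6/\lambda$. By (7),
$$
\|P_\lambda e\|_m\le\sqrt\lambda\|P_\lambda e\|_K\le C\Delta .
$$
Part 1 follows, because $\lambda\|(I-P_\lambda)e\|_K^2\le\|e\|_m^2$.

For part 2, note that $\hat Te=\xi-\pi_t(\hat T)b$. Therefore
$$
\|(I-P_\lambda)e\|_m=\big\|\hat T^{-1/2}(I-P_\lambda)\big(\xi-\pi_t(\hat T)b\big)\big\|_K .
$$
The term with $\xi$ is at most $\sqrt2\Delta$, since $\sigma+\lambda\le2\sigma$ for $\sigma>\lambda$. The other term is the square root of the stated integral. ∎

These hypotheses hold for our procedures. Ritz values are at most $1$, so in a cycle of level $\lambda$ we have $j-1\le\tau_{j-1}<1/\lambda$. Each step of the cycle is at most $1/\lambda$, and the steps sum to at most $j+1/\lambda\le3/\lambda$. The steps of the chained iteration through level $\lambda$ therefore sum to at most $6/\lambda$.

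### 4.2. The Effect of a Cycle on the Gradient

We measure the low frequency content of a gradient by
$$
|v|_*=\sup_{a\ge\lambda}(\lambda/a)^{q+1}\|P_av\|_K .
$$
From $b=\xi+\hat Th$ and (7),
$$
|b|_*\le C\sqrt\lambda\,\Delta . \tag{8}
$$
Let $\nu=2q+3$ and $\Phi(\sigma)=(1+\sigma/\lambda)^{-\nu}$. Splitting the integral at the points $2^i\lambda$ gives
$$
\int\Phi\,d\mu_v\le\|P_\lambda v\|_K^2+\sum_{i\ge0}2^{-i\nu}\|P_{2^{i+1}\lambda}v\|_K^2\le C|v|_*^2 . \tag{9}
$$

**Proposition 4.2.** *1) A cycle of level at least $\lambda$ does not increase the norm $|\cdot|_*$ of the gradient.*

*2) If a nonempty cycle of level $\lambda$ with initial gradient $-v$ is complete, its sweep polynomial satisfies*
$$
\int_{\sigma>\lambda}\frac{p^2}\sigma\,d\mu_v\le\frac C\lambda\,|v|_*^2 .
$$

*Proof.* 1) The cycle replaces $v$ by $(I-\hat T)^jp(\hat T)v$. The first factor is a contraction that commutes with every $P_a$, so it suffices to treat $p(\hat T)v$. Let $\theta\ge\lambda$ be the smallest root of $p$.

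For $a\le\theta$ we have $\|P_ap(\hat T)v\|_K\le\|P_av\|_K$. For $a>\theta$, inequality (6) gives
$$
\|P_ap(\hat T)v\|_K^2\le\Big(1+\frac{a-\theta}\theta\Big)\|P_\theta v\|_K^2\le\frac a\theta\Big(\frac\theta\lambda\Big)^{2q+2}|v|_*^2\le\Big(\frac a\lambda\Big)^{2q+2}|v|_*^2 .
$$

2) By (9), it is enough to bound the integral by $C\lambda^{-1}\int\Phi\,d\mu_v$. There are three cases.

*Case 1: (S1) holds.* Then $\tau=1/\lambda$. Use $p^2\le e^{-\sigma/\lambda}$ on $(\lambda,\theta]$, and use (6) on $(\theta,\infty)$. This gives
$$
\int_{\sigma>\lambda}\frac{p^2}\sigma\,d\mu_v\le\frac2\lambda\int e^{-\sigma/\lambda}\,d\mu_v\le\frac C\lambda\int\Phi\,d\mu_v .
$$

*Case 2: (S3) holds and (S1) fails.* Then $p=p_j$. The vector $p_j(\hat T)v$ lies in $\mathcal K_j(v)$ and is orthogonal to it. So it is zero, and the integral vanishes.

*Case 3: (S2) holds and (S1) fails.* Then $p=p_j$, and all Ritz values exceed $\lambda$. We construct a polynomial that is small at the Ritz values.

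Let $l=\lfloor j/(2\nu)\rfloor$. Define a polynomial $F$ of degree $l\nu\le\lfloor j/2\rfloor$ by
$$
F(\sin^2\phi)=\Big(\frac{\sin((2l+1)\phi)}{(2l+1)\sin\phi}\Big)^\nu .
$$
Then $F(0)=1$. Since $2l+1\ge j/(2\nu)$, for $x\in(0,1]$ we have
$$
F(x)^2\le\min\Big(1,\frac{4\nu^2}{j^2x}\Big)^\nu\le C(1+j^2x)^{-\nu}.
$$
Put
$$
\tilde p(\sigma)=F\Big(\frac\sigma{j^2\lambda}\Big)\prod_{i<\lceil j/2\rceil}\Big(1-\frac\sigma{\theta_{j,i}}\Big).
$$
This polynomial has degree at most $j-1$, equals $1$ at $0$, and satisfies $|\tilde p|\le1$ on $[0,\lambda]$. It vanishes at $\theta_{j,i}$ for $i<\lceil j/2\rceil$. The remaining Ritz values are at most $j^2\lambda$ by (S2), and the product lies in $[0,1]$ at each of them. Thus $\tilde p^2\le C\Phi$ at every Ritz value.

Let $H$ be the polynomial of degree at most $2j-1$ that matches $\Phi$ and $\Phi'$ at the Ritz values. Since $\Phi^{(2j)}\ge0$, the Hermite remainder formula gives $H\le\Phi$ on $[0,\infty)$. By Lemma 3.1(3),
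$$
\int\tilde p^2d\mu_v=\int\tilde p^2d\mu_{v,j}\le C\int H\,d\mu_{v,j}=C\int H\,d\mu_v\le C\int\Phi\,d\mu_v .
$$

Next, $(\tilde p-p_j)/\sigma$ is a polynomial of degree less than $j$. By Lemma 3.1(1) and Pythagoras' theorem,
$$
\int \frac{p_j^2}{\sigma}\,d\mu_v\le\int\frac{\tilde p^2}{\sigma}\,d\mu_v.
$$
On $(0,\lambda]$ we have $(\tilde p^2-p_j^2)/\sigma\le(1-p_j^2)/\sigma\le2\tau_j\le2/\lambda$. Therefore
$$
\int_{\sigma>\lambda}\frac{p_j^2}\sigma\,d\mu_v\le\frac1\lambda\int\tilde p^2d\mu_v+\frac2\lambda\,\mu_v([0,\lambda])\le\frac C\lambda\int\Phi\,d\mu_v .\qquad∎
$$

## 5. Bounds for Iteration Error and Sample Error

### 5.1. A Deterministic Bound for the Iteration Error

*Proof of Theorem 2.7.* 1) Suppose probing reaches $j=2k$. The min-max principle gives $\theta_{j,k}\le\hat\sigma_k\le j^2\lambda$, so (S2) holds. Hence the cycle has at most $4k$ steps.

2) Let $f=f_t^z$, and let $-v$ be the gradient at the start of the last cycle. By Proposition 4.2(1) and (8),
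$$
|v|_*\le|b|_*\le C\sqrt\lambda\Delta.
$$
If $v\neq0$, then $\pi_t(\hat T)b=(I-\hat T)^jp(\hat T)v$, and Proposition 4.2(2) gives
$$
\int_{\sigma>\lambda}\frac{\pi_t^2}\sigma\,d\mu_b\le\int_{\sigma>\lambda}\frac{p^2}\sigma\,d\mu_v\le C\Delta^2 .
$$
If $v=0$, the left side is zero. Now apply both parts of Proposition 4.1.

3) Here $j=n$, $p=p_n$ and $n\le\tau_n<1/\lambda$. All Ritz values exceed $\lambda$, so
$$
\sqrt\lambda\|w\|_K\le\|w\|_m\qquad\text{for all }w\in\mathcal K_n. \tag{10}
$$
Let $\tilde f\in\mathcal K_n$ be the result of applying only the sweep, starting at $0$. Proposition 4.1 applies to both $\tilde f$ and $f$. Fix $u\in\mathcal K_n$.

*Step 1: comparison in the empirical norm.* The vector $b-\hat T\tilde f=p_n(\hat T)b$ is orthogonal to $\mathcal K_n$. With $w=\tilde f-u$, this gives $\langle\hat T(\tilde f-h),w\rangle_K=\langle\xi,w\rangle_K$. By (10), $|\langle\xi,w\rangle_K|\le\sqrt2\Delta\|w\|_m$. Hence
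$$
\|u-h\|_m^2=\|\tilde f-h\|_m^2-2\langle\xi,w\rangle_K+\|w\|_m^2\ge\|\tilde f-h\|_m^2-2\Delta^2 .
$$
Let $g(\sigma)=(1-(1-\sigma)^n)/\sigma$. The residual polynomial of $f$ is $(1-\sigma)^np_n$, so
$$
f-h=(I-\hat T)^n(\tilde f-h)+g(\hat T)\xi .
$$
On $[0,1]$ we have $0\le(\sigma+\lambda)g\le1+\lambda n\le2$, whence $\|g(\hat T)\xi\|_m\le2\Delta$. Altogether,
$$
\max\big(\|\tilde f-h\|_m,\ \|f-h\|_m\big)\le\|u-h\|_m+4\Delta . \tag{11}
$$

*Step 2: the norm of the competitor.* Nothing was assumed about $\|u\|_K$. However, (10), Proposition 4.1(1) and (11) give
$$
\sqrt\lambda\|u-h\|_K\le\|u-\tilde f\|_m+\|\tilde f-h\|_m+C\Delta\le3\|u-h\|_m+C\Delta .
$$
Squaring and inserting this in (4), we obtain
$$
(1-18\eta)\|u-h\|_m^2\le(1+\eta)\|u-h\|_\rho^2+C\Delta^2 .
$$

*Step 3: return to the population norm.* By (4) and Proposition 4.1(1),
$$
(1-\eta)\|f-h\|_\rho^2\le(1+\eta)\|f-h\|_m^2+C\Delta^2 .
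$$
Together with (11) and Step 2, this yields
$$
\|f-h\|_\rho\le\frac{1+\eta}{\sqrt{(1-\eta)(1-18\eta)}}\,\|u-h\|_\rho+C\Delta .
$$
We have $(1-\eta)(1-18\eta)\ge1-19\eta$, and $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. The leading factor is therefore at most $(1+\eta)(1+19\eta)\le1+21\eta$. ∎

### 5.2. A Probabilistic Bound for the Sample Error

Let $G=(K(x_i,x_l)/m)_{i,l}$ and $S=G(G+\lambda)^{-1}$, so that $0\preceq S\preceq I$. For $a\in\mathbb R^m$, the singular value decomposition of the sampling operator gives
$$
\Big\|(\hat T+\lambda)^{-1/2}\frac1m\sum_ia_iK_{x_i}\Big\|_K^2=\frac{a^\top Sa}m\le\frac1m\sum_ia_i^2 . \tag{12}
$$

*Proof of Theorem 2.6.* Write $\ell=\log(2/\delta)$. Condition (3) implies $\ell\le m\lambda$.

*Step 1: inequality (4).* Put $\zeta_i=(T+\lambda)^{-1/2}K_{x_i}$ and $B=\mathbb E[\zeta_i\otimes\zeta_i]=T(T+\lambda)^{-1}$. Let $Y_i=(\zeta_i\otimes\zeta_i-B)/m$. Then (4) says that $\|\sum_iY_i\|\le\eta$. Since $\|\zeta_i\|_K^2\le1/\lambda$,
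$$
\|Y_i\|\le\frac1{m\lambda},\qquad\sum_i\mathbb EY_i^2\preceq\frac B{m\lambda}.
$$
Raise the largest eigenvalue of $B$ to $1$, divide by $m\lambda$, and call the result $V$. Then $\|V\|=1/(m\lambda)$ and $\operatorname{tr}V/\|V\|\le2/\lambda$.

Apply Lemma A.1 to the compressions of $\pm Y_i$ to the span of finitely many vectors of an eigenbasis of $T$, including the top one. Its condition on $\eta$ holds because $\eta\ge4/\sqrt{m\lambda}$ and $m\lambda\ge1$. Letting the span increase to the separable space $\mathcal H_K$, we find that (4) fails with probability at most
$$
\frac{16}\lambda\exp\Big(-\frac{m\lambda\eta^2}{2(1+\eta/3)}\Big)\le\frac\delta4 .
$$

Below we use at most $q+3$ further events, each with failure probability at most $\delta/(2q+6)$. The logarithms that arise are at most $C\ell$.

*Step 2: the noise.* Let $\epsilon_i=y_i-f_\rho(x_i)$. Conditionally on the inputs, Hoeffding's lemma gives $\mathbb Ee^{a^\top\epsilon}\le e^{M^2|a|^2/2}$. As in [Hsu, Kakade, and Zhang 2012], introduce an independent standard Gaussian vector $\omega$. Then, conditionally on the inputs,
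$$
\mathbb E\exp\frac{\epsilon^\top S\epsilon}{4M^2}=\mathbb E\exp\frac{\omega^\top S^{1/2}\epsilon}{\sqrt2M}\le\mathbb E\exp\frac{\omega^\top S\omega}4=\det(I-S/2)^{-1/2}\le e^{\operatorname{tr}S/2}.
$$
By Markov's inequality, $\epsilon^\top S\epsilon\le CM^2(\operatorname{tr}S+\ell)$ with the required probability. By (5) and Lemma A.2,
$$
\operatorname{tr}S=\operatorname{tr}\big((\hat T+\lambda)^{-1}\hat T\big)\le\frac2m\sum_i\|\zeta_i\|_K^2\le4\mathcal N(\lambda)+\frac{C\ell}{m\lambda}.
$$
Thus (12) gives, for every $h$,
$$
\|(\hat T+\lambda)^{-1/2}\xi\|_K\le CM\sqrt{\frac{\mathcal N(\lambda)+\ell}m}+\|f_\rho-h\|_m . \tag{13}
$$

*Step 3: the case $r<1/2$.* Let $h$ be the projection of $f_\rho$ onto the eigenfunctions of $L_K$ with $\sigma_k\ge\lambda$, taken with least norm in $\mathcal H_K$. Then
$$
\|f_\rho-h\|_\rho\le R\lambda^r,\qquad\|h\|_\infty\le\|h\|_K\le R\lambda^{r-1/2}.
$$
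Hence $\sqrt\lambda\|W^qh\|_K\le R\lambda^r$. By Lemma A.2 and $\ell\le m\lambda$,
$$
\|f_\rho-h\|_m^2\le2R^2\lambda^{2r}+C(M+R\lambda^{r-1/2})^2\frac\ell m\le C\varepsilon^2 .
$$
With (13), this gives $\Delta(h)\le C\varepsilon$.

*Step 4: the case $r\ge1/2$.* Let $h=f_\rho$, so that the last term of (13) vanishes almost surely. We can write $h=T^{r-1/2}h_0$ with $\|h_0\|_K\le R$. Put $\bar W=\lambda(T+\lambda)^{-1}$. Since $q\ge r-1/2$, we have $\sqrt\lambda\|\bar W^qh\|_K\le R\lambda^r$.

The resolvent identity reads $W-\bar W=(\hat T+\lambda)^{-1}(T-\hat T)\bar W$. Telescoping gives
$$
W^q-\bar W^q=\sum_{i=1}^qW^{q-i}(\hat T+\lambda)^{-1}(T-\hat T)\bar W^i .
$$
Each $h_i=\bar W^ih$ with $1\le i\le q$ satisfies $\|h_i\|_\infty\le R$ and $\|h_i\|_\rho\le R\sqrt\lambda$. Lemma A.3, applied to $h_i(x)K_x$, yields
$$
\|(\hat T-T)h_i\|_K\le CR\Big(\frac\ell m+\sqrt{\frac{\lambda\ell}m}\Big)\le CR\sqrt{\frac{\lambda\ell}m}.
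$$
Hence $\sqrt\lambda\|W^qh\|_K\le R\lambda^r+CR\sqrt{\ell/m}$, and again $\Delta(h)\le C\varepsilon$. ∎

## 6. Lower Bounds for the Stopping Time

### 6.1. The Factor Two

We use a problem with $n$ eigenvalues. The first $n$ steps must be chosen before any eigenvalue can be located, and each later step can remove at most one of them.

*Proof of Theorem 2.2.* Constants in this proof depend only on $n,r,R,M$. Choose $a>0$ with $2a\le M$ and $2a(n4^n)^r\le R$. For $i=1,\dots,n$, draw $c_i$ uniformly from $[4^{-i},2\cdot4^{-i}]$ and $a_i$ uniformly from $[a,2a]$, all independently. Let $\rho$ be uniform on the $n$ points $(\sqrt{c_i}\,\mathbf e_i,a_i)$. The eigenvalues of $L_K$ are $c_i/n$, so $f_\rho\in\Omega_{r,R}$.

Generate the sample from uniform indices independent of the $c_i$ and $a_i$, and let $\phi_i$ be the frequency of index $i$. For $m\ge m_0$, all $\phi_i$ lie in $[0.9/n,1.1/n]$ with probability at least $3/4$. Condition on such indices. Then
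$$
\mu_b=\sum_iw_i\delta_{u_i},\qquad u_i=\phi_ic_i,\qquad w_i=\phi_i^2a_i^2c_i .
$$
The vector $(u,w)$ has a density bounded by a constant and is supported in a fixed compact box. On this box $w_i>0$ and $n4^iu_i\in[0.9,2.2]$, so $u_i/u_{i+1}>3/2$. In particular $\mathcal K_n=\mathcal H_K$ and $\beta_n(z)=0$. Moreover,
$$
\|f_t^z-f_\rho\|_\rho^2=\frac1n\sum_ia_i^2\,\pi_t(u_i)^2 . \tag{14}
$$

Let $\mathbf m=(\sum_iw_iu_i^l)_{l=0}^{2n-2}$. We have $\langle\nabla_t,\nabla_{t'}\rangle_K=\int\pi_t\pi_{t'}\,d\mu_b$. By (2) and induction, $\gamma_0,\dots,\gamma_{n-1}$ are functions of $\mathbf m$.

Fix $i$, and consider the map $(u,w)\mapsto(\mathbf m,u_i)$ on the box.

- It is injective. Two measures with the same image differ by a signed measure on at most $2n-1$ points that annihilates all polynomials of degree at most $2n-2$. Such a measure is zero.
- Its differential is invertible. A kernel vector $(\dot u,\dot w)$ has $\dot u_i=0$ and satisfies $\sum_l\big(\dot w_lP(u_l)+w_l\dot u_lP'(u_l)\big)=0$ for every polynomial $P$ of degree at most $2n-2$. Hermite interpolation with $2n-1$ conditions shows that it is zero.

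By compactness, $(\mathbf m,u_i)$ has bounded support and a density bounded by a constant.

Let $0<\chi\le1/5$. For any real $\gamma$, the set $\{u\in(0,1]:|1-\gamma u|<\chi\}$ has length at most $4\chi$. Hence, for a small enough constant $\chi$, with conditional probability at least $3/4$ we have
$$
|1-\gamma_tu_i|\ge\chi\qquad\text{for all }t\le n-1\text{ and all }i.
$$
Since $(1+\chi)/(1-\chi)\le3/2$, each of the $n-1$ steps $\gamma_n,\dots,\gamma_{2n-2}$ violates this inequality for at most one $i$. So some $i$ satisfies $|\pi_t(u_i)|\ge\chi^{2n-1}$ for all $t\le2n-1$.

By (14), the conclusion holds with $c=a\chi^{2n-1}/\sqrt n$, with probability at least $9/16$ over the choice of $\rho$ and of the sample. Fubini's theorem provides a fixed $\rho$. ∎

### 6.2. The Worst Case Number of Steps

The construction adapts the tridiagonal examples of optimization theory [Nesterov 2004; Velikanov and Yarotsky 2022]. We make the kernel itself tridiagonal, so that the obstruction is present in every sample.

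*Proof of Theorem 2.3.* Put $\Lambda=(2n)^{-1/s}\le1/(2n)$. Let $u_0,\dots,u_n$ be the extremal points of the Chebyshev polynomial of degree $n$ for the interval $[\Lambda/(4n^2),\Lambda]$. Let $l_0,\dots,l_n$ be the values at $0$ of the corresponding Lagrange basis polynomials. Their signs alternate, so interpolating the Chebyshev polynomial gives
$$
\sum_i|l_i|=\cosh\Big(n\log\frac{2n+1}{2n-1}\Big)\le\cosh(\log3)=\frac53 .
$$
Put $w_i=|l_i|/\sum_k|l_k|$. If $\deg P\le n$ and $P(0)=1$, then $\sum_il_iP(u_i)=1$. By the Cauchy–Schwarz inequality,
$$
\sum_iw_iP(u_i)^2\ge(3/5)^2 . \tag{15}
$$

Let $Z^2=\sum_iw_iu_i^{2r}\le1$. Let $J$ be the Jacobi matrix of the probability measure $Z^{-2}\sum_iw_iu_i^{2r}\delta_{u_i}$. Thus $J$ is symmetric and tridiagonal, with indices $0,\dots,n$ and nonzero entries next to the diagonal. Its eigenvalues are the $u_i$, and this measure is its spectral measure at $\mathbf e_0$.

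On $X=\{0,\dots,n\}$ put masses $\rho_0=1/2$ and $\rho_i=1/(2n)$ for $i\ge1$. With $R_0=\min(R,M/\sqrt2)$, define
$$
K(i,k)=\frac{J_{ik}}{\sqrt{\rho_i\rho_k}},\qquad y=f_\rho(x)=\sqrt2R_0Z\,\mathbf 1_{\{x=0\}} .
$$
Then $K(i,i)\le2n\Lambda\le1$ and $|y|\le M$. The isometry $f\mapsto(\sqrt{\rho_i}f(i))_i$ takes $L_K$ to $J$ and $f_\rho$ to $R_0Z\mathbf e_0$. Therefore
$$
\|L_K^{-r}f_\rho\|_\rho=R_0\le R,\qquad \mathcal N(u)\le(n+1)(\Lambda/u)^s\le u^{-s}.
$$

For any sample, $b$ is a multiple of $K_0$. The function $K_i$ vanishes at points larger than $i+1$, so $\hat TK_i\in\operatorname{span}\{K_0,\dots,K_{i+1}\}$ for $i<n$. Consequently
$$
\mathcal K_n\subseteq\operatorname{span}\{K_0,\dots,K_{n-1}\}.
$$
The isometry takes the latter space to $\operatorname{span}\{J\mathbf e_0,\dots,J^n\mathbf e_0\}$. For $f\in\mathcal K_n$, it therefore takes $f_\rho-f$ to $R_0ZP(J)\mathbf e_0$, for some $P$ with $\deg P\le n$ and $P(0)=1$. This gives
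$$
\|f_\rho-f\|_\rho^2=R_0^2\sum_iw_iu_i^{2r}P(u_i)^2,\qquad\|f_\rho-f\|_K^2=R_0^2\sum_iw_iu_i^{2r-1}P(u_i)^2 .
$$
Both claims follow from (15), from $u_i\ge(2n)^{-(2+1/s)}$, and from $\frac35R_0\ge\frac25\min(M,R)$. ∎

## Appendix: Concentration Inequalities

**Lemma A.1** [Tropp 2015, Theorem 7.7.1]. *Let $Y_i$ be finitely many independent centered symmetric random matrices with $\lambda_{\max}(Y_i)\le L$ and $\sum_i\mathbb EY_i^2\preceq V$. For $\eta\ge\|V\|^{1/2}+L/3$,*
$$
\operatorname{Prob}\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge\eta\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\eta^2/2}{\|V\|+L\eta/3}\Big).
$$

**Lemma A.2.** *If $U_1,\dots,U_m$ are i.i.d. with values in $[0,L]$, then with probability at least $1-\delta$,*
$$
\frac1m\sum_iU_i\le2\,\mathbb EU_1+\frac{L\log(1/\delta)}m .
$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{U_1/L}\le e^{2\mathbb EU_1/L}$. Apply Markov's inequality to $\exp(\sum_iU_i/L)$. ∎

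**Lemma A.3** [Smale and Zhou 2007, Lemma 2, after Pinelis]. *If $U_1,\dots,U_m$ are i.i.d. in a separable Hilbert space and $\|U_1\|\le L$, then with probability at least $1-\delta$,*
$$
\Big\|\frac1m\sum_iU_i-\mathbb EU_1\Big\|\le\frac{2L\log(2/\delta)}m+\sqrt{\frac{2\,\mathbb E\|U_1\|^2\log(2/\delta)}m}.
$$
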